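# The Phase of Fast Oscillations in Neural Networks with Balanced Excitation and Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced networks are a standard model of cortical rhythms. We ask whether a large network of this kind can keep time. We use the all-to-all model of MacLaurin and Vilanova, which has $2n$ neurons, weights of order $n^{-1/2}$, and a separate Poisson process on every synapse, so that no noise is shared. We assume smooth saturating rate functions, independent Gaussian initial data, and that the population means are attracted to a hyperbolic periodic orbit of their fast dynamics. The network then oscillates at a frequency of order $\sqrt n$. We prove that its phase, minus a deterministic rotation and without any rescaling, converges to an explicit Gaussian process with $C^1$ paths. This process is nondegenerate under a condition on the saturation levels, which holds for instance when the rates vanish at $-\infty$. In that case the hydrodynamic limit is random and propagation of chaos fails. If the population variances also settle at a linearly stable equilibrium, we compute the autocorrelation of a single recording whose length is much larger than $\log n$ and at most polynomial in $n$. Its spectral lines keep a positive width as $n\to\infty$, and they are not Lorentzian.

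## 1. Introduction

The theory of balanced networks explains irregular cortical activity by the near cancellation of large excitatory and inhibitory inputs [21]. Such networks also produce collective rhythms [6]. Recorded rhythms are poor clocks: gamma activity in visual cortex quickly loses its phase [4]. In models, loss of phase is usually a finite-size effect, which disappears as the number of neurons grows [3, 18].

We study this question in the model of MacLaurin and Vilanova [15]. It has $n$ excitatory and $n$ inhibitory neurons, linear synaptic dynamics, and weights of order $n^{-1/2}$. Its noise comes from $O(n^2)$ independent Poisson processes, one for each synapse. They obtain a deterministic Gaussian limit on the *balanced manifold*, where the population means sit at a stable zero of a fast vector field. Their sequel [16] and the conjecture of Quiñinao and Touboul [20] also concern attracting zeros. The same vector field can have an attracting periodic orbit, along which excitation and inhibition cancel over each period. Does the network then keep time?

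One might expect an excellent clock. No two neurons share a noise source, and the noise in a population mean has variance $O(n^{-1})$ per unit time. This suggests that the phase is remembered for a time of order $n$. We prove that it is lost in a time of order one. The hypotheses are smooth saturating rates, independent Gaussian initial data in the basin of a hyperbolic attracting orbit, and a generic condition on the limits of the rates at $\pm\infty$. Theorem 4.1 identifies the limiting phase. When the variances settle at a linearly stable equilibrium, Theorem 4.3 describes the phase up to polynomial times and gives the spectrum.

The cause is the scaling of the weights. The histogram of the neurons about their mean differs from a Gaussian by a sampling error of order $n^{-1/2}$. This error persists for a time of order one, and it changes the frequency by a relative amount of order $n^{-1/2}$. The frequency is of order $\sqrt n$, so the phase error is of order one. Central limit fluctuations therefore enter the leading-order dynamics.

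We start from the decomposition of [15] into a common drift and individual fluctuations. We then centre the empirical measure at a Gaussian whose variance is random and predictable. This choice puts the feedback into finitely many variables, and the remainder can be estimated by Fourier analysis uniformly in time. The other tools are classical: averaging over a fast cycle [19], which gives the equation for the variances, and isochrons [10]. The phase requires one order more than the averaged equation provides.

The closest rigorous work concerns weights of order $n^{-1}$. Bertini, Giacomin and Poquet [1], and Luçon and Poquet [14], prove that the collective phase becomes Brownian on times of order $n$. The nearest precedent for our mechanism is [13], where the sampling error of frozen disorder in the Kuramoto model causes a drift on times of order $\sqrt n$. Our network has no disorder. Its sampling error is generated by the dynamics, is continually renewed, and feeds back on the variances. The resulting spectral line has the form of Kubo's model of random frequency modulation [12], with the modulation derived from the network.

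Random limits are also known for neuronal systems in which each spike reaches every neuron, so that a common Brownian motion survives [7, 17]. The formal calculation of phase diffusion by Brunel and Hakim [3] likewise rests on shared input. That source of randomness is absent here. Irregular collective activity has been seen in simulations of large, densely coupled integrate-and-fire networks [22]. We make no claim about its cause in those models.

## 2. Model Outline

Let $\alpha,\beta\in\{e,i\}$ and $j,k\in I_n=\{1,\dots,n\}$. Fix $\tau_\alpha>0$ and $C_{\alpha\beta}\ge0$, and put $c_{\alpha e}=C_{\alpha e}$ and $c_{\alpha i}=-C_{\alpha i}$. The model of [15] is

$$
u^j_{\alpha,t}=u^j_{\alpha,0}-\frac1{\tau_\alpha}\int_0^tu^j_{\alpha,s}\,ds+n^{-1/2}\sum_\beta c_{\alpha\beta}N^j_{\alpha\beta}(t),
$$

$$
N^j_{\alpha\beta}(t)=\sum_{k\in I_n}P^{jk}_{\alpha\beta}\Big(\int_0^tf_{\alpha\beta}(u^k_{\beta,s})\,ds\Big),
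$$

where the $P^{jk}_{\alpha\beta}$ are independent unit Poisson processes. No two of the $N^j_{\alpha\beta}$ jump together. The intensity of $N^j_{\alpha\beta}$ is $nQ_{\alpha\beta}(t)$, where

$$
Q_{\alpha\beta}(t)=n^{-1}\sum_kf_{\alpha\beta}(u^k_{\beta,t}).
$$

We write $\tilde N^j_{\alpha\beta}$ for the compensated process.

### 2.1 Notation

Put $\varepsilon=n^{-1/2}$, $L=\operatorname{diag}(\tau_e^{-1},\tau_i^{-1})$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The coordinate vectors of $\mathbb R^2$ are $\mathbf e_\alpha$, and $\mathrm i$ is the imaginary unit. The centred Gaussian density of variance $K$ is $\rho(K,\cdot)$. The $L^q(\mathbb P)$ norm is $\|\cdot\|_q$. The symbol $\Rightarrow$ denotes convergence in law, in the uniform topology for processes. Constants $C,c>0$ may change from line to line and never depend on $n$.

## 3. Assumptions

Hypotheses 3.1 and 3.2 are in force throughout. The other two are used only where stated.

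**Hypothesis 3.1.** Each $f_{\alpha\beta}$ is positive, and $f'_{\alpha\beta}$ is a Schwartz function. The variables $u^j_{\alpha,0}$ are independent of each other and of the Poisson processes, with laws $\mathcal N(v^0_\alpha,K^0_\alpha)$, where $K^0_\alpha>0$.

This includes the rates and initial data used in the simulations of [15]. For $v\in\mathbb R^2$ and $K\in(0,\infty)^2$, define

$$
F_\alpha(v,K)=\sum_\beta c_{\alpha\beta}\int f_{\alpha\beta}(v_\beta+x)\rho(K_\beta,x)\,dx .
$$

Define $\Sigma$ and $\Gamma$ in the same way, with $c_{\alpha\beta}^2$ and $c_{\alpha\beta}^3$ in place of $c_{\alpha\beta}$. Put $S=\Sigma-2LK$. The *fast flow* is that of $v'=F(v,K)$ with $K$ frozen. Its linearly stable equilibria form the balanced manifold. We consider its cycles.

**Hypothesis 3.2.** There are an open set $\mathcal K\subset(0,\infty)^2$ and smooth maps $\omega:\mathcal K\to(0,\infty)$ and $\gamma:\mathbb T\times\mathcal K\to\mathbb R^2$ such that

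$$
\omega(K)\,\partial_\theta\gamma(\theta,K)=F(\gamma(\theta,K),K).
$$

Each $\gamma(\cdot,K)$ is injective, and its nontrivial Floquet multiplier has modulus less than one.

By the implicit function theorem, one such orbit at one value of $K$ gives such a family. Let $\mathcal B$ be the open set of $(v,K)$ such that $K\in\mathcal K$ and $v$ is attracted to the orbit $\gamma(\cdot,K)$. For a function $\phi$ on $\mathcal B$, write

$$
\langle\phi\rangle(K)=\frac1{2\pi}\int_{\mathbb T}\phi(\gamma(\theta,K),K)\,d\theta .
$$

Lemma 8.1 provides a smooth phase $\Theta:\mathcal B\to\mathbb T$ and, for each smooth $\phi$, a smooth corrector $\chi_\phi$. They satisfy

$$
F\cdot\nabla_v\Theta=\omega,\quad\Theta(\gamma(\theta,K),K)=\theta,\qquad F\cdot\nabla_v\chi_\phi=\phi-\langle\phi\rangle,\quad\langle\chi_\phi\rangle=0. \tag{3.1}
$$

We write $\chi=\chi_\Sigma$, which takes values in $\mathbb R^2$. The averaged equation for the variances is

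$$
\dot K=\langle S\rangle(K), \tag{3.2}
$$

and $A(K)$ denotes the Jacobian of $\langle S\rangle$.

The next hypothesis serves only to show that the limiting phase is not deterministic.

**Hypothesis 3.3.** The vector $F^-$ lies in the range of the matrix $B$, where

$$
F^-_\alpha=\sum_\beta c_{\alpha\beta}f_{\alpha\beta}(-\infty),\qquad B_{\alpha\beta}=c_{\alpha\beta}\big(f_{\alpha\beta}(+\infty)-f_{\alpha\beta}(-\infty)\big).
$$

It holds if all the rates vanish at $-\infty$, and it also holds if $\det B\ne0$. The last hypothesis concerns long times.

**Hypothesis 3.4.** Equation (3.2) has an equilibrium $K^*\in\mathcal K$, and the eigenvalues of $A_*=A(K^*)$ have negative real parts. Let $\mathcal B_*$ consist of the $(v,K)\in\mathcal B$ with $K$ in the basin of $K^*$. There are $t_0\ge0$ and a compact $\mathcal C\subset\mathcal B_*$ such that the empirical means and variances at time $t_0$ lie in $\mathcal C$ with probability tending to one.

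If $(v^0,K^0)\in\mathcal B_*$, the last condition holds with $t_0=0$.

## 4. Results

The empirical means and variances are

$$
\hat v^n_\alpha(t)=n^{-1}\sum_ju^j_{\alpha,t},\qquad\hat K^n_\alpha(t)=n^{-1}\sum_j\big(u^j_{\alpha,t}-\hat v^n_\alpha(t)\big)^2 .
$$

**Theorem 4.1.** *Suppose that $(v^0,K^0)\in\mathcal B$ and that the solution $K$ of (3.2) from $K^0$ stays in $\mathcal K$ on $[0,T]$. Put*

$$
\theta_n(t)=\Theta(v^0,K^0)+\sqrt n\int_0^t\omega(K(s))\,ds .
$$

*There are continuous real processes $\Phi^n$ with the following properties.*

*(i) For every $T_0\in(0,T]$, in probability,*

$$
\sup_{t\le T}|\hat K^n(t)-K(t)|+\sup_{T_0\le t\le T}\big|\hat v^n(t)-\gamma\big(\theta_n(t)+\Phi^n(t),K(t)\big)\big|\to0 .
$$

*(ii) $\Phi^n\Rightarrow\Phi$ on $[0,T]$, where $\Phi$ is the $C^1$ Gaussian process defined in (4.2).*

*(iii) Under Hypothesis 3.3, $\operatorname{Var}\Phi(t)>0$ for every $t\in(0,T]$.*

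We now define the limit. Let $X_\beta$ and $\Lambda$ solve

$$
dX_\beta=-\tau_\beta^{-1}X_\beta\,dt+\langle\Sigma_\beta\rangle(K(t))^{1/2}\,dW_\beta,\qquad\dot\Lambda=-3L\Lambda+\langle\Gamma\rangle(K(t)),
$$

where $W_\beta$ is a Brownian motion, $X_{\beta,0}\sim\mathcal N(0,K^0_\beta)$ is independent of it, and $\Lambda(0)=0$. Let $\xi_e,\xi_i$ be independent centred Gaussian fields with

$$
\mathbb E[\xi_{\beta,s}(\varphi)\xi_{\beta,t}(\tilde\varphi)]=\operatorname{Cov}\big(\varphi(X_{\beta,s}),\tilde\varphi(X_{\beta,t})\big).
$$

Put

$$
\Xi_{\beta,t}(\varphi)=\xi_{\beta,t}(\varphi)+\tfrac16\Lambda_\beta(t)\,\mathbb E\varphi'''(X_{\beta,t}).
$$

The second term records the skewness of the Poisson input. The effects of a neuron at distance $x$ from its population mean, on the phase and on the variances, are given by

$$
\begin{aligned}
g_\beta(x,K)&=\sum_\alpha c_{\alpha\beta}\big\langle\partial_{v_\alpha}\Theta\;f_{\alpha\beta}(v_\beta+x)\big\rangle(K),\\
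h_\beta(x,K)&=\sum_\alpha\big\langle(c_{\alpha\beta}^2\mathbf e_\alpha-c_{\alpha\beta}\partial_{v_\alpha}\chi)\,f_{\alpha\beta}(v_\beta+x)\big\rangle(K).
\end{aligned}\tag{4.1}
$$

Let $\mathcal L=-Lv\cdot\nabla_v+S\cdot\nabla_K$. With all coefficients evaluated at $K(t)$, the limiting equations are

$$
\begin{aligned}
\dot Y&=AY-\langle\mathcal L\chi\rangle+\sum_\beta\Xi_{\beta,t}(h_\beta),&Y(0)&=-\chi(v^0,K^0),\\
\dot\Phi&=\nabla\omega\cdot Y+\langle\mathcal L\Theta\rangle+\sum_\beta\Xi_{\beta,t}(g_\beta),&\Phi(0)&=0 .
\end{aligned}\tag{4.2}
$$

The forcing is Gaussian and $\frac12$-Hölder in $L^2$, so it has a continuous version. Hence $\Phi$ is $C^1$.

**Corollary 4.2.** *In the setting of Theorem 4.1, fix $t\in(0,T]$ and $\alpha$. Along any subsequence on which $\theta_n(t)\to\vartheta$ in $\mathbb T$,*

$$
n^{-1}\sum_j\delta_{u^j_{\alpha,t}}\Rightarrow\mathcal N\big(\gamma_\alpha(\vartheta+\Phi(t),K(t)),\,K_\alpha(t)\big).
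$$

*Under Hypothesis 3.3, no subsequence of these empirical measures has a deterministic limit, and $\liminf_n\operatorname{Cov}(u^1_{\alpha,t},u^2_{\alpha,t})>0$.*

Under Hypothesis 3.4 the limit has a stationary version on $\mathbb R$. Take $K\equiv K^*$, $\Lambda\equiv(3L)^{-1}\langle\Gamma\rangle(K^*)$, and stationary $X_\beta$ and $Y$. Call the resulting phase $\Phi_*$, with $\Phi_*(0)=0$. Put

$$
\omega_*=\omega(K^*),\qquad\omega_1=\mathbb E\dot\Phi_*(0),\qquad V(s)=\operatorname{Var}\Phi_*(s).
$$

Write $\gamma_\alpha(\theta,K^*)=\sum_l\gamma_{\alpha,l}e^{\mathrm il\theta}$. Define the Hermite coefficients

$$
g_{\beta,p}=\big((K^*_\beta)^p/p!\big)^{1/2}\int\partial_x^pg_\beta(x,K^*)\,\rho(K_\beta^*,x)\,dx ,
$$

and define $h_{\beta,p}$ likewise.

**Theorem 4.3.** *Assume Hypothesis 3.4 and fix $b>0$. There are continuous processes $\Psi^n$ such that the following hold for every $T>0$ and every sequence $t_n\le n^b$ with $t_n/\log n\to\infty$.*

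*(i) $\Psi^n(t_n+\cdot)-\Psi^n(t_n)\Rightarrow\Phi_*$ on $[0,T]$, and in probability*

$$
\sup_{t_n\le t\le t_n+T}\big|\hat v^n(t)-\gamma\big(\sqrt n\,\omega_*t+\Psi^n(t),K^*\big)\big|\to0 .
$$

*(ii) In probability,*

$$
\sup_{0\le s\le T}\bigg|\frac1{t_n}\int_{t_n}^{2t_n}\hat v^n_\alpha(t)\hat v^n_\alpha(t+s)\,dt-\sum_{l\in\mathbb Z}|\gamma_{\alpha,l}|^2e^{\mathrm il(\sqrt n\omega_*+\omega_1)s}\,e^{-l^2V(s)/2}\bigg|\to0 .
$$

*(iii) The covariance of $\dot\Phi_*$ at lag $t$ is $\frac1{2\pi}\int e^{\mathrm i\nu t}\mathcal P(\nu)\,d\nu$, where*

$$
\mathcal P(\nu)=\sum_\beta\sum_{p\ge2}\frac{2p\tau_\beta}{p^2+\tau_\beta^2\nu^2}\,\Big|g_{\beta,p}+\nabla\omega(K^*)\cdot(\mathrm i\nu-A_*)^{-1}h_{\beta,p}\Big|^2. \tag{4.3}
$$

*As $s\to\infty$, $V(s)=Ds+O(1)$, where*

$$
D=\mathcal P(0)\ \ge\ \sum_\beta\frac{8(K^*_\beta)^2}{\tau_\beta}\big(\nabla\omega(K^*)\cdot A_*^{-1}\mathbf e_\beta\big)^2. \tag{4.4}
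$$

*Under Hypothesis 3.3, $D>0$.*

The $l$-th spectral line therefore has a shape that does not depend on $n$, namely the Fourier transform of $e^{-l^2V/2}$. When $D>0$ and $l\neq0$, this is a probability density up to normalization. Its variance $l^2\operatorname{Var}\dot\Phi_*(0)$ is finite, so it is not Lorentzian.

## 5. Proof Overview

As in [15], write $u^j_{\alpha,t}=v^n_\alpha(t)+x^j_{\alpha,t}$, where $v^n(0)=v^0$ and

$$
\dot v^n_\alpha=-\frac{v^n_\alpha}{\tau_\alpha}+\frac1\varepsilon\sum_\beta c_{\alpha\beta}Q_{\alpha\beta},\qquad dx^j_\alpha=-\frac{x^j_\alpha}{\tau_\alpha}dt+\varepsilon\sum_\beta c_{\alpha\beta}\,d\tilde N^j_{\alpha\beta}.
$$

We introduce a predictable variance $\kappa^n$ and a rescaled third cumulant $\lambda^n$. They start from $K^0$ and $0$, and solve

$$
\dot\kappa^n_\alpha=-\frac{2\kappa^n_\alpha}{\tau_\alpha}+\sum_\beta c^2_{\alpha\beta}Q_{\alpha\beta},\qquad\dot\lambda^n_\alpha=-\frac{3\lambda^n_\alpha}{\tau_\alpha}+\sum_\beta c^3_{\alpha\beta}Q_{\alpha\beta}.
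$$

Both, and their derivatives, are bounded by a constant for all time. Define

$$
\Xi^n_{\beta,t}(\varphi)=\sqrt n\Big(n^{-1}\sum_j\varphi(x^j_{\beta,t})-\int\varphi(x)\rho(\kappa^n_\beta(t),x)\,dx\Big),
$$

$$
G^n_{\alpha\beta}(t,a)=\Xi^n_{\beta,t}\big(f_{\alpha\beta}(a+\cdot)\big).
$$

Put $R^F_\alpha(t)=\sum_\beta c_{\alpha\beta}G^n_{\alpha\beta}(t,v^n_\beta(t))$, and define $R^\Sigma$ and $R^\Gamma$ with $c^2_{\alpha\beta}$ and $c^3_{\alpha\beta}$. The following equations are exact:

$$
\begin{aligned}
\dot v^n&=\varepsilon^{-1}F(v^n,\kappa^n)-Lv^n+R^F,\\
\dot\kappa^n&=S(v^n,\kappa^n)+\varepsilon R^\Sigma,\\
\dot\lambda^n&=-3L\lambda^n+\Gamma(v^n,\kappa^n)+\varepsilon R^\Gamma .
\end{aligned}\tag{5.1}
$$

The first lemma needs no information about the motion of $v^n$. Write $|G^n_t|=\sup_{\alpha,\beta,a}\big(|G^n_{\alpha\beta}(t,a)|+|\partial_aG^n_{\alpha\beta}(t,a)|\big)$.

**Lemma 5.1.** *Let $q\ge2$ and $a_0>0$. Uniformly in $n$, in $t_*\ge0$ and in $s,s'\in[t_*,t_*+1]$,*

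$$
\mathbb E\sup_{t_*\le t\le t_*+1}|G^n_t|^q\le C,\qquad\mathbb E\sup_{|a|\le a_0}|G^n_{\alpha\beta}(s,a)-G^n_{\alpha\beta}(s',a)|\le C|s-s'|^{1/2},
$$

$$
\mathbb E\sup_{t_*\le t\le t_*+1}\big(|\hat v^n-v^n|^2+|\hat K^n-\kappa^n|\big)\le C\varepsilon .
$$

The next lemma identifies the limit of $G^n$ in two settings. In the first, $t_n=0$, $J=[0,T]$, and $K,\Lambda,\Xi$ are as in Theorem 4.1. In the second, $t_n\to\infty$, $J=\mathbb R$, and $K,\Lambda,\Xi$ are the stationary versions.

**Lemma 5.2.** *In either setting, suppose that $(\kappa^n,\lambda^n)(t_n+t)\to(K,\Lambda)(t)$ in probability for each $t\in J$. Then the joint finite-dimensional laws of the fields $G^n_{\alpha\beta}(t_n+t,a)$ converge to those of $\Xi_{\beta,t}(f_{\alpha\beta}(a+\cdot))$.*

We next give a pathwise description of the motion near the cycle. Let $\mathcal C\subset\mathcal B$ be compact, and let $T'\in(0,\infty]$. Call $(\mathcal C,T')$ *admissible* if the solutions of (3.2) started from the $K$-projection of $\mathcal C$ have two properties up to time $T'$. They stay in one compact set $\mathcal K_0\subset\mathcal K$, and the propagators of $\dot Y=A(K(t))Y$ obey a common bound $|U(t,s)|\le Ce^{-c(t-s)}$ for $s\le t$.

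**Lemma 5.3.** *Let $(\mathcal C,T')$ be admissible and $0<t_1-t_0\le T'$, where $t_1$ may depend on $n$. Let $K$ solve (3.2) with $K(t_0)=\kappa^n(t_0)$, and put*

$$
\Omega_n=\Big\{(v^n,\kappa^n)(t_0)\in\mathcal C,\ \sup_{t_0\le t\le t_1}|G^n_t|\le n^{1/8}\Big\}.
$$

*For large $n$ the following hold on $[t_0,t_1]$, uniformly on $\Omega_n$.*

*(a) The pair $(v^n,\kappa^n)$ stays in a fixed compact subset of $\mathcal B$, and $|\kappa^n-K|\le Cn^{-3/8}$. Also $v^n-\gamma(\Theta(v^n,\kappa^n),K)\to0$ uniformly for $t\ge t_0+n^{-1/4}$.*

*(b) For smooth $\phi$ and $s\le t$,*

$$
\Big|\int_s^t\big(\phi(v^n,\kappa^n)-\langle\phi\rangle(K)\big)\,dr\Big|\le C_\phi\, n^{-3/8}(1+t-s).
$$

*(c) Put $Y^n=\varepsilon^{-1}(\kappa^n-K)-\chi(v^n,\kappa^n)$. Let $\Phi^n(t)$ be the increment over $[t_0,t]$ of a continuous lift of $\Theta(v^n,\kappa^n)$, minus $\varepsilon^{-1}\int_{t_0}^t\omega(K)\,ds$. Then*

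$$
\begin{aligned}
\dot Y^n&=A(K)(Y^n+\chi)-\mathcal L\chi+R^\Sigma-R^F\cdot\nabla_v\chi+O(n^{-1/4}),\\
\dot\Phi^n&=\nabla\omega(K)\cdot(Y^n+\chi)+\mathcal L\Theta+R^F\cdot\nabla_v\Theta+O(n^{-1/4}),
\end{aligned}\tag{5.2}
$$

*where functions on $\mathcal B$ are evaluated at $(v^n,\kappa^n)$.*

The field $G^n$ varies slowly compared with the rotation, so it can be averaged too.

**Lemma 5.4.** *In the situation of Lemma 5.2, let $[s_0,s_1]\subset J$ and measure time from $t_n$. Suppose that, with probability tending to one, $(v^n,\kappa^n)$ stays in a fixed compact subset of $\mathcal B$ on $[s_0,s_1]$. Suppose also that $\int_{s_0}^{\cdot}\phi(v^n,\kappa^n)\,ds\to\int_{s_0}^{\cdot}\langle\phi\rangle(K)\,ds$ uniformly in probability for every smooth $\phi$. Then, jointly for finitely many $\phi,\alpha,\beta$,*

$$
\int_{s_0}^{\cdot}\phi(v^n,\kappa^n)\,G^n_{\alpha\beta}(s,v^n_\beta)\,ds\ \Rightarrow\ \int_{s_0}^{\cdot}\Xi_{\beta,s}\Big(x\mapsto\big\langle\phi\,f_{\alpha\beta}(v_\beta+x)\big\rangle(K(s))\Big)\,ds .
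$$

The last lemma says that the frequency must respond to the shape of the histogram.

**Lemma 5.5.** *Under Hypothesis 3.3, there is no $K\in\mathcal K$ for which $g_e(\cdot,K)$ and $g_i(\cdot,K)$ are both constant.*

We now deduce the main results from these lemmas.

*Proof of Theorem 4.1.* The pair $(\{(v^0,K^0)\},T)$ is admissible. Apply Lemma 5.3 on $[0,T]$, and set $\Phi^n=0$ off $\Omega_n$. By Lemma 5.1, $\mathbb P(\Omega_n)\to1$. Lemmas 5.1 and 5.3(a) give (i).

Lemma 5.3(b) with $\phi=\Gamma$, together with (5.1), gives $\lambda^n\to\Lambda$. Hence Lemmas 5.2 and 5.4 apply. Integrate (5.2) in time. Terms that contain neither $Y^n$ nor an $R$ converge to their averages by Lemma 5.3(b), after replacing $K$ by $\kappa^n$ in their coefficients. In particular $A\chi$ and $\nabla\omega\cdot\chi$ contribute nothing, since $\langle\chi\rangle=0$. By Lemma 5.4 and (4.1), the terms containing an $R$ converge jointly in law to the integrals of $\sum_\beta\Xi_{\beta,t}(h_\beta)$ and $\sum_\beta\Xi_{\beta,t}(g_\beta)$. The solution of a linear integral equation depends continuously on its forcing, so (ii) follows.

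For (iii), variation of constants gives $\Phi(t)-\mathbb E\Phi(t)=\sum_\beta\int_0^t\xi_{\beta,s}(\varphi_{\beta,s})\,ds$, where

$$
\varphi_{\beta,s}(x)=g_\beta(x,K(s))+\int_s^t\nabla\omega(K(r))\cdot U(r,s)\,h_\beta(x,K(s))\,dr .
$$

Therefore

$$
\operatorname{Var}\Phi(t)=\sum_\beta\operatorname{Var}\int_0^t\varphi_{\beta,s}(X_{\beta,s})\,ds .
$$

Neither row of $(c_{\alpha\beta})$ vanishes, because a periodic orbit cannot lie in a line. So $\langle\Sigma_\beta\rangle>0$, and $X_\beta$ has full support in $C([0,t])$.

If the variance were zero, each continuous functional $x\mapsto\int_0^t\varphi_{\beta,s}(x_s)\,ds$ would be constant on $C([0,t])$. Differentiating it at constant paths gives $\varphi'_{\beta,s}\equiv0$ for every $s\le t$. Since $\varphi_{\beta,t}=g_\beta(\cdot,K(t))$, this contradicts Lemma 5.5. ∎

*Proof of Corollary 4.2.* By (5.6) below, the empirical characteristic function of the $x^j_{\alpha,t}$ converges in probability to that of $\mathcal N(0,K_\alpha(t))$. The stated limit now follows from Theorem 4.1 and Lemma 5.1.

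The continuous function $\gamma_\alpha(\cdot,K(t))$ is not constant. Under Hypothesis 3.3, the variable $\gamma_\alpha(\vartheta+\Phi(t),K(t))$ thus has positive variance for every $\vartheta$. Compactness of $\mathbb T$ excludes deterministic limits. With Fatou's lemma it also gives $\liminf_n\operatorname{Var}\hat v^n_\alpha(t)>0$. Finally, exchangeability gives

$$
\operatorname{Var}\hat v^n_\alpha(t)=\operatorname{Cov}(u^1_{\alpha,t},u^2_{\alpha,t})+\frac1{2n}\mathbb E(x^1_{\alpha,t}-x^2_{\alpha,t})^2,
$$

and the last term is $O(n^{-1})$. ∎

*Proof of Theorem 4.3.* **Part (i).** We prove this for $t_n\le2n^b$. Enlarge $\mathcal C$ slightly inside the open set $\mathcal B_*$, so that it contains $(v^n,\kappa^n)(t_0)$ with probability tending to one. Solutions of (3.2) from $\mathcal C$ converge to $K^*$ at a uniform exponential rate. Thus $A(K(t))-A_*$ is integrable, and Gronwall's inequality shows that $(\mathcal C,\infty)$ is admissible.

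Apply Lemma 5.3 with $t_1=3n^b$. Lemma 5.1 with $q>8b$ and a union bound give $\mathbb P(\Omega_n)\to1$. On $\Omega_n$, let $\Psi^n$ be a continuous lift of $\Theta(v^n,\kappa^n)-\sqrt n\,\omega_*t$ on $[t_0,t_1]$, extended by constants. Elsewhere set it to zero. Lemmas 5.1 and 5.3(a) give the second assertion of (i).

Fix $\ell>0$. Since $t_n/\log n\to\infty$, we have $\sqrt n\,|K-K^*|\to0$ on $[t_n-\ell,t_n+T]$. On this interval $\dot\Psi^n-\dot\Phi^n\to0$, and $K$ may be replaced by $K^*$ in (5.2). Solving the last equation of (5.1), integrating by parts and using Lemma 5.3(b), we obtain $\lambda^n(t_n+t)\to(3L)^{-1}\langle\Gamma\rangle(K^*)$. So Lemmas 5.2 and 5.4 apply in the stationary setting.

On $\Omega_n$, variation of constants in (5.2) gives

$$
|Y^n(t)|\le C+C\int_{t_0}^te^{-c(t-s)}|G^n_s|\,ds .
$$

Hence $\mathbb E[|Y^n(t)|;\Omega_n]\le C$ uniformly in $t$. Replacing $Y^n(t_n-\ell)$ by zero therefore changes the phase increments on $[t_n,t_n+T]$ by at most $Ce^{-c\ell}$ in expected supremum norm.

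After this replacement, the proof of Theorem 4.1(ii) gives convergence to the solution of (4.2) with stationary forcing and $Y(-\ell)=0$. As $\ell\to\infty$, that solution converges to the stationary one. The approximation theorem for convergence in law [2, Theorem 3.2] completes (i).

**Part (ii).** Put $\theta(t)=\sqrt n\,\omega_*t+\Psi^n(t)$. By Lemmas 5.1 and 5.3(a) and the Cauchy–Schwarz inequality, we may replace $\hat v^n_\alpha(t)$ by $\gamma_\alpha(\theta(t),K^*)$. Its Fourier series converges absolutely. It thus suffices to find the time average of $e^{\mathrm il\theta(t+s)-\mathrm il'\theta(t)}$ for fixed $l,l'$.

Cut $[t_n,2t_n]$ into blocks of length $\ell$, with a negligible remainder. Consider a block starting at any deterministic $t'_n$, and put $\Delta^n=\Psi^n(t'_n+\cdot)-\Psi^n(t'_n)$. Up to a factor of modulus one, which equals $e^{\mathrm il\sqrt n\omega_*s}$ when $l=l'$, the block average is

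$$
\frac1\ell\int_0^\ell e^{\mathrm i(l-l')\sqrt n\omega_*t}\,e^{\mathrm il\Delta^n(t+s)-\mathrm il'\Delta^n(t)}\,dt .
$$

By (i), $\Delta^n\Rightarrow\Phi_*$ on $[0,\ell+T]$. If $l\ne l'$, the average tends to zero in probability, uniformly in $s$, because the Riemann–Lebesgue lemma is uniform on compact sets of continuous functions.

If $l=l'$, it converges in law, as a function of $s$, to

$$
Z_\ell(s)=\frac1\ell\int_0^\ell e^{\mathrm il(\Phi_*(t+s)-\Phi_*(t))}\,dt .
$$

The stationary Gaussian process $\dot\Phi_*$ has exponentially decaying covariance, so it is ergodic. Hence $Z_\ell(s)\to e^{\mathrm il\omega_1s-l^2V(s)/2}$ in $L^1$ as $\ell\to\infty$. This also holds with a supremum over $s\le T$ inside the expectation, since the Lipschitz constant of $Z_\ell$ is bounded in $L^1$.

Now choose $t'_n$ to be the start of the block with the largest expected error. Let $n\to\infty$ and then $\ell\to\infty$. The block averages are bounded, so this proves (ii).

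**Part (iii).** By Mehler's formula, the stationary field has the representation $\xi_{\beta,t}(\varphi)=\sum_{p\ge1}\varphi_p\zeta_{\beta,p}(t)$. Here $\varphi_p$ are the Hermite coefficients of $\varphi$, and the $\zeta_{\beta,p}$ are independent centred Gaussian processes with covariance $e^{-p|t-s|/\tau_\beta}$. In (4.2), the transfer function from $\zeta_{\beta,p}$ to $\dot\Phi_*$ is $g_{\beta,p}+\nabla\omega\cdot(\mathrm i\nu-A_*)^{-1}h_{\beta,p}$. This gives (4.3) with the sum over $p\ge1$. Exponential decay of the covariance gives $V(s)=\mathcal P(0)s+O(1)$.

Let $\partial$ be the derivative in one coordinate of $(v,K)$. Apply it to (3.1) and average over the cycle. Since $\langle F\cdot\nabla_v\phi\rangle=0$ for every smooth real function $\phi$,

$$
\langle\partial F\cdot\nabla_v\Theta\rangle=\partial\omega,\qquad\langle\partial\Sigma-\partial F\cdot\nabla_v\chi\rangle=\partial\langle\Sigma\rangle. \tag{5.3}
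$$

Taking $\partial=\partial_{v_\beta}$ shows that $g_{\beta,1}=0$ and $h_{\beta,1}=0$, which proves (4.3). Taking $\partial=\partial_{K_\beta}$ and using $\partial_K\rho=\frac12\partial_x^2\rho$ gives

$$
g_{\beta,2}=\sqrt2K^*_\beta\,\partial_{K_\beta}\omega,\qquad h_{\beta,2}=\sqrt2K^*_\beta\,(A_*+2L)\mathbf e_\beta .
$$

Consequently

$$
g_{\beta,2}-\nabla\omega\cdot A_*^{-1}h_{\beta,2}=-2\sqrt2\,K^*_\beta\,\tau_\beta^{-1}\,\nabla\omega\cdot A_*^{-1}\mathbf e_\beta .
$$

The terms with $p=2$ in $\mathcal P(0)$ therefore sum to the right side of (4.4).

If $D=0$, then (4.4) forces $\nabla\omega(K^*)=0$. Formula (4.3) then forces $g_{\beta,p}=0$ for all $p\ge1$, so both functions $g_\beta(\cdot,K^*)$ are constant. Under Hypothesis 3.3 this contradicts Lemma 5.5. ∎

### 5.1 Proofs

We begin with the estimates that hold for all time.

*Proof of Lemma 5.1.* Fix one class of neurons and drop its index. Thus $c_\beta$, $Q_\beta$ and $N^j_\beta$ describe its input from class $\beta$. For $z\in\mathbb R$ put

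$$
z_s=ze^{(s-t_*)/\tau},\qquad y_s(z)=\Xi^n_s(e^{\mathrm iz_s\,\cdot})=\sqrt n\Big(n^{-1}\sum_je^{\mathrm iz_sx^j_s}-e^{-\kappa^n(s)z_s^2/2}\Big).
$$

This choice of $z_s$ removes the leak:

$$
d(z_sx^j_s)=\varepsilon z_s\sum_\beta c_\beta\,d\tilde N^j_\beta,\qquad d(\kappa^nz_s^2)=z_s^2\sum_\beta c_\beta^2Q_\beta\,ds .
$$

Itô's formula gives

$$
dy_s=\psi_sy_s\,ds+r_s\,ds+dM_s, \tag{5.4}
$$

where

$$
\begin{aligned}
\psi_s&=n\sum_\beta Q_\beta\big(e^{\mathrm i\varepsilon c_\beta z_s}-1-\mathrm i\varepsilon c_\beta z_s\big),\\
r_s&=\sqrt n\Big(\psi_s+\tfrac12z_s^2\sum_\beta c_\beta^2Q_\beta\Big)e^{-\kappa^nz_s^2/2},\\
dM_s&=\varepsilon\sum_{j,\beta}e^{\mathrm iz_sx^j_{s-}}\big(e^{\mathrm i\varepsilon c_\beta z_s}-1\big)\,d\tilde N^j_\beta,\qquad M_0=0 .
\end{aligned}\tag{5.5}
$$

We have $\operatorname{Re}\psi_s\le0$, $|\psi_s|\le Cz_s^2$ and $|r_s|\le C|z_s|^3$. The jumps of $M$ are at most $C\varepsilon^2|z_s|$. The predictable quadratic variations of its real and imaginary parts grow at rate at most $Cz_s^2$. Moreover $\int_0^{t_*+1}|z_s|^p\,ds\le C_p|z|^p$, uniformly in $t_*$.

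For $q\ge2$, the Burkholder–Rosenthal inequality [5] bounds the $L^q$ norm of the supremum of a martingale by a constant times the $L^q$ norms of its largest jump and of the square root of its predictable quadratic variation. Hence $\|\sup_{s\le t_*+1}|M_s|\|_q\le C|z|$. Independence of the initial data gives $\|y_0\|_q\le C|z|$.

The process $w=y-M$ solves $\dot w=\psi w+\psi M+r$. Since $\operatorname{Re}\psi\le0$,

$$
|w_t|\le|y_0|+\int_0^t\big(|\psi_s||M_s|+|r_s|\big)\,ds .
$$

It follows that

$$
\Big\|\sup_{s\le t_*+1}|y_s(z)|\Big\|_q\le C|z|(1+z^2). \tag{5.6}
$$

Inserting this in (5.4) gives, for $s,s'\in[t_*,t_*+1]$,

$$
\|y_s(z)-y_{s'}(z)\|_2\le C|z|(1+z^4)|s-s'|^{1/2}. \tag{5.7}
$$

Let $f$ be one of the rate functions, and write $f'(x)=\int\hat f(z)e^{\mathrm izx}dz$ with $\hat f$ Schwartz. Then

$$
f(a+x)-f(a)=\int\hat f(z)e^{\mathrm iza}\,\frac{e^{\mathrm izx}-1}{\mathrm iz}\,dz .
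$$

The field $\Xi^n_t$ annihilates constants, and $dz/z$ is invariant under dilations. Therefore

$$
\Xi^n_t\big(f(a+\cdot)\big)=\int\hat f(z_t)e^{\mathrm iz_ta}\,y_t(z)\,\frac{dz}{\mathrm iz}. \tag{5.8}
$$

For $t\in[t_*,t_*+1]$, the kernel $\hat f(z_t)e^{\mathrm iz_ta}$ and its $a$-derivative decrease rapidly in $z$, uniformly in $a$. So does its $t$-derivative, for $|a|\le a_0$. The first two estimates of the lemma follow from (5.6)–(5.8) and Minkowski's inequality.

For the last estimate, put $\bar x=n^{-1}\sum_jx^j$ and $\Delta=n^{-1}\sum_j(x^j)^2-\kappa^n$. Then $d\bar x+\tau^{-1}\bar x\,dt$ and $d\Delta+2\tau^{-1}\Delta\,dt$ are martingale increments. Their expected quadratic variations grow at rate at most $C/n$, because $\mathbb E(x^j)^2=\mathbb E\kappa^n\le C$. The initial values have second moments $O(1/n)$. Variation of constants and Doob's inequality give $\mathbb E\sup_{[t_*,t_*+1]}(\bar x^2+\Delta^2)\le C/n$. It remains to note that $\hat v^n-v^n=\bar x$ and $\hat K^n-\kappa^n=\Delta-\bar x^2$. ∎

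We next identify the fluctuations.

*Proof of Lemma 5.2.* Keep the preceding notation, take $t_*=t_n$, and measure time from $t_n$. Estimate (5.6) holds up to any fixed time, with a larger constant. Put $\sigma(s)=e^{2s/\tau}\kappa^n(s)$. For fixed $z$, Taylor expansion in (5.5) gives

$$
\psi_s\,ds=-\tfrac12z^2\,d\sigma+O(\varepsilon e^{3s/\tau})\,ds,\qquad e^{z^2\sigma/2}r_s\,ds=-\tfrac{\mathrm i}6\,d(z_s^3\lambda^n)+O(\varepsilon e^{4s/\tau})\,ds .
$$

Multiply (5.4) by $e^{z^2\sigma/2}$ and integrate. With an error that is $O(\varepsilon)$ in $L^1$,

$$
e^{z^2\sigma(t)/2}y_t(z)=\mathcal M_t(z)-\tfrac{\mathrm i}6z_t^3\lambda^n(t)+O(\varepsilon), \tag{5.9}
$$

where

$$
\mathcal M_t(z)=e^{z^2\sigma(-t_n)/2}y_{-t_n}(z)+\int_{-t_n}^te^{z^2\sigma/2}\,dM_s(z).
$$

The bilinear predictable covariation of $M(z)$ and $M(z')$ has differential

$$
\Big(n^{-1}\sum_je^{\mathrm i(z_s+z'_s)x^j_s}\Big)\big(-zz'\,d\sigma+O(\varepsilon e^{3s/\tau})\,ds\big).
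$$

By (5.6), the first factor is $e^{-(z+z')^2\sigma/2}+O(\varepsilon)$ in $L^1$. Up to $O(\varepsilon)$ in $L^1$, the covariation of the stochastic integrals in $\mathcal M(z)$ and $\mathcal M(z')$ is therefore

$$
\int_{-t_n}^t-zz'e^{-zz'\sigma}\,d\sigma=e^{-zz'\sigma(t)}-e^{-zz'\sigma(-t_n)} .
$$

Covariations between the two classes vanish. Since $\mathcal M(-z)$ is the conjugate of $\mathcal M(z)$, these formulas determine all the real covariations.

Suppose that $t_n=0$. The initial term in $\mathcal M$ is a normalized sum of independent bounded centred variables, with bilinear covariance $e^{-zz'\sigma(0)}-1$. We include it in the martingale by revealing its $n$ summands at equally spaced times in $[-1,0]$.

Suppose instead that $t_n\to\infty$. Then the initial term tends to zero in $L^2$, and $\sigma(-t_n)\to0$. We discard that term and use $e^t$ as the time variable.

We now use the martingale central limit theorem [8, Theorem 7.1.4]. It applies to vector martingales starting at zero whose jumps tend to zero uniformly and whose predictable covariations converge in probability to a continuous deterministic function. They converge to the centred Gaussian martingale with that covariation. In both of our settings, $\mathcal M$ thus converges to a centred Gaussian field with bilinear covariance

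$$
\exp\big(-zz'e^{2s/\tau}K(s)\big)-1\qquad\text{at times }s\le t .
$$

The process $e^{t/\tau}X_t$ is a Brownian motion run with the clock $e^{2t/\tau}K(t)$. So this is also the covariance of $e^{z_t^2K(t)/2}e^{\mathrm iz_tX_t}$. By (5.9), the variables $y_t(z)$ converge jointly to $\Xi_t(e^{\mathrm iz_t\,\cdot})$.

It remains to integrate over $z$ in (5.8). Approximate that integral by importance sampling with $N$ independent Cauchy variables, independent of everything else. By (5.6), the $L^2$ error is at most $CN^{-1/2}$, uniformly in $n$. The same bound holds for the limiting field. For fixed $N$, the approximations converge in law, by conditioning on the sample. Let $N\to\infty$. ∎

We turn to the averaging estimates.

*Proof of Lemma 5.3.* Stop the process when $|\kappa^n-K|$ first reaches $n^{-1/4}$. For large $n$, the stopped $\kappa^n$ lies in a fixed compact neighbourhood $\mathcal K_1\subset\mathcal K$ of $\mathcal K_0$. Let $d(v,K)$ be the distance from $v$ to the orbit $\gamma(\cdot,K)$. Choose $d_0>0$ so that

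$$
\mathcal C_1=\mathcal C\cup\{(v,K):K\in\mathcal K_1,\ d(v,K)\le d_0\}
$$

is contained in $\mathcal B$. Fix $d_1\in(0,d_0]$. By Lemma 8.1, there is $s_*$ such that the fast flow maps $\mathcal C_1$ into $\{d\le d_1/2\}$ at all times beyond $s_*$. In particular, the forward orbit of $\mathcal C_1$ is a compact subset of $\mathcal B$.

In the time variable $t/\varepsilon$, (5.1) reads

$$
v'=F(v,\kappa)+O(\varepsilon|v|+n^{-3/8}),\qquad\kappa'=O(\varepsilon).
$$

By Gronwall's inequality, a solution starting in $\mathcal C_1$ stays within $C(s_*)n^{-3/8}$ of the fast flow for a fast time $2s_*$. For large $n$ it satisfies $d\le d_1$ during $[s_*,2s_*]$, and so it is again in $\mathcal C_1$. By iteration, the stopped process stays in a fixed compact subset of $\mathcal B$, and $d\le d_1$ from time $t_0+\varepsilon s_*$ onwards.

For smooth $\phi$, (5.1) gives

$$
\frac d{dt}\phi(v^n,\kappa^n)=\varepsilon^{-1}F\cdot\nabla_v\phi+\mathcal L\phi+R^F\cdot\nabla_v\phi+O(n^{-3/8}). \tag{5.10}
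$$

Apply this to $\chi$ and $\Theta$. Use (3.1) and $\Sigma-\langle\Sigma\rangle=S-\langle S\rangle$, and expand $\langle S\rangle(\kappa^n)$ and $\omega(\kappa^n)$ about $K$. This yields (5.2) with errors

$$
O\big(\varepsilon^{-1}|\kappa^n-K|^2+n^{-3/8}\big).
$$

Before the stopping time these errors are bounded. The propagator bound then gives $|Y^n|\le Cn^{1/8}$, so $|\kappa^n-K|\le Cn^{-3/8}$. Thus the stopping time is never reached, and the errors are $O(n^{-1/4})$. This proves (c). It also proves (a), because $d_1$ is arbitrary and $v-\gamma(\Theta(v,K),K)$ vanishes where $d=0$.

Finally, (5.10) applied to $\chi_\phi$ gives

$$
\phi(v^n,\kappa^n)-\langle\phi\rangle(\kappa^n)=\varepsilon\frac d{dt}\chi_\phi(v^n,\kappa^n)+O(n^{-3/8}).
$$

Integrating and using (a) proves (b). ∎

*Proof of Lemma 5.4.* Work on the event that $(v^n,\kappa^n)$ stays in the given compact set. Choose a compact interval containing the values of $v^n_\beta$ and of $\gamma_\beta(\cdot,K(s))$. For $\eta\in(0,1)$, take a finite smooth partition of unity $\{\pi_r\}$ on this interval, with $\pi_r$ supported within $\eta$ of a point $a_r$. Take a grid of mesh $\eta$ in time, starting at $s_0$, and let $[s]$ be the last grid point not after $s$.

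Replace $G^n_{\alpha\beta}(s,a)$ by $\sum_r\pi_r(a)G^n_{\alpha\beta}([s],a_r)$. By Lemma 5.1, this changes the left side by at most $C\sqrt\eta$ in expected supremum norm. The result is a finite sum of values of $G^n_{\alpha\beta}$, each multiplied by a time integral of $\phi(v^n,\kappa^n)\pi_r(v^n_\beta)$. These integrals converge uniformly to deterministic limits. By Lemma 5.2, the sum converges in law to the right side with the same replacement made in $\Xi_{\beta,s}(f_{\alpha\beta}(a+\cdot))$. That field is continuous in $L^2$ as a function of $(s,a)$, so we may let $\eta\to0$. ∎

*Proof of Lemma 5.5.* Suppose that both functions are constant, and put $Z=\langle\nabla_v\Theta\rangle(K)$. Letting $x\to\pm\infty$ in (4.1) gives $Z^{\mathsf T}B=0$ and $g_e+g_i=Z\cdot F^-$. Hypothesis 3.3 then implies $g_e+g_i=0$. On the other hand,

$$
\sum_\beta\int g_\beta(x,K)\rho(K_\beta,x)\,dx=\langle F\cdot\nabla_v\Theta\rangle=\omega(K)>0 .
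$$

This is a contradiction. ∎

## 6. An Explicit Example

We show that all the hypotheses can be met with increasing sigmoidal rates, and we compute $D$ near the onset of oscillation. Put $H(x)=\operatorname{erf}(x/\sqrt2)$ and $\tau_\alpha=C_{\alpha\beta}=1$. For small $\delta>0$, take

$$
f_{ee}=3+(1+\delta)H,\qquad f_{ei}=3+2H,\qquad f_{ie}=f_{ii}=3+H .
$$

Then

$$
F(v,K)=W\begin{pmatrix}H\big(v_e/\sqrt{1+K_e}\big)\\H\big(v_i/\sqrt{1+K_i}\big)\end{pmatrix},\qquad W=\begin{pmatrix}1+\delta&-2\\1&-1\end{pmatrix}.
$$

Hypothesis 3.3 holds because $B=2W$ is invertible.

Fix $K=(3,3)$. The Jacobian of $F$ at $v=0$ is $\omega_0W$, where $\omega_0=(2\pi)^{-1/2}$. Its trace is $\omega_0\delta$. At $\delta=0$, use the coordinates $y_1=(v_e-v_i)/2$ and $y_2=v_i/2$, and multiply time by $\omega_0$. Up to terms of order five,

$$
y_1'=-y_2+\tfrac16y_2^3,\qquad y_2'=y_1-\tfrac16\big((y_1+y_2)^3-y_2^3\big).
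$$

Averaging the cubic terms in polar coordinates gives the normal form

$$
r'=-\tfrac1{16}r^3,\qquad\vartheta'=1-\tfrac3{16}r^2 .
$$

The radial coefficient is negative. Hopf's theorem ([11, §3.4], [9, Chapter VIII]) therefore gives a hyperbolic attracting cycle for every sufficiently small $\delta>0$. Its frequency depends smoothly on the parameters of the vector field, up to the bifurcation. To first order in those parameters, the normal form gives the frequency as

$$
\sqrt{\det J_v}-\tfrac32\operatorname{tr}J_v, \tag{6.1}
$$

where $J_v$ is the Jacobian at the equilibrium. Hypothesis 3.2 holds on a small disc $\mathcal K$ centred at $(3,3)$.

Since $W$ is invertible, $\Sigma=(6,6)+MF$ for a constant matrix $M$. As $\langle F\rangle=0$, equation (3.2) becomes $\dot K_\alpha=6-2K_\alpha$. So Hypothesis 3.4 holds with $K^*=(3,3)$ for all initial data in $\mathcal B$. Also $\chi=Mv-\langle Mv\rangle$, and substitution in (4.1) shows that $h_\beta$ does not depend on $x$. The covariance of $\dot\Phi_*$ is therefore $\sum_\beta\operatorname{Cov}\big(g_\beta(X_{\beta,0}),g_\beta(X_{\beta,t})\big)$.

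To find $g_\beta(x)$, add $\eta\,\big(c_{\alpha\beta}f_{\alpha\beta}(v_\beta+x)\big)_\alpha$ to $F$. The argument for (5.3), with $\partial=\partial_\eta$, shows that $g_\beta(x)$ is the derivative of the frequency at $\eta=0$. The second derivatives of $F$ in $v$ vanish at the origin. To first order, the perturbation thus multiplies column $\beta$ of $J_v$ by $1+2\eta e^{-x^2/2}$. By (6.1), as $\delta\downarrow0$,

$$
g_e(x)\to-2\omega_0e^{-x^2/2},\qquad g_i(x)\to4\omega_0e^{-x^2/2}.
$$

The convergence is uniform in $x$, since the perturbations are bounded in every $C^k$ norm uniformly in $x$. A Gaussian integral gives $\mathbb Ee^{-(X_{\beta,0}^2+X_{\beta,t}^2)/2}=(16-9e^{-2|t|})^{-1/2}$. Hence

$$
\operatorname{Cov}\big(\dot\Phi_*(0),\dot\Phi_*(t)\big)\to\frac5{2\pi}\Big[\big(1-\tfrac9{16}e^{-2|t|}\big)^{-1/2}-1\Big].
$$

These covariances are bounded by $Ce^{-|t|}$, so we may integrate in $t$:

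$$
\lim_{\delta\downarrow0}D=\frac5\pi\log\frac8{4+\sqrt7}\approx0.295 .
$$

The terms with $p=2$ contribute $45/(64\pi)\approx0.224$. Keeping only the fluctuations of the means and variances would miss about a quarter of $D$, even though the limiting population is Gaussian.

## 7. Discussion and Conclusion

Under our hypotheses, independent synaptic noise does not make a large oscillating network a reliable clock. The variances and the shape of the cycle have deterministic limits, but the phase does not. Formula (4.3) locates the cause. Its $p=1$ terms, which represent noise in the population means, vanish exactly. All the dephasing comes from fluctuations in the shape of the histogram.

The effect depends on the density of the interactions. Replacing $(C_{\alpha\beta},f_{\alpha\beta})$ by $(\varrho^{-1/2}C_{\alpha\beta},\varrho f_{\alpha\beta})$ leaves the cycle and the variances unchanged, and multiplies $\mathcal P$ by $\varrho$. For small $\varrho$ this imitates a network with in-degree $\varrho n$. This suggests why the effect is absent from theories that send $n$ to infinity at fixed in-degree, although we prove nothing about sparse graphs.

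We have not analysed the passage from the balanced manifold to a cycle. For a network that starts on that manifold, Theorem 4.3 applies only once Hypothesis 3.4 has been checked. We also do not know whether Hypothesis 3.3 can be dropped from the positivity statements.

## 8. Appendix: Isochrons and Correctors

The following is classical (compare [10]). We include a proof because we need smoothness in $K$.

**Lemma 8.1.** *The set $\mathcal B$ is open, and the fast flow approaches the cycles uniformly on its compact subsets. For each smooth $\phi$, there are unique smooth functions $\Theta$ and $\chi_\phi$ on $\mathcal B$ satisfying (3.1).*

*Proof.* Work locally in $K$. Take a short transversal through $\gamma(0,K)$, with coordinate $r$ vanishing on the cycle. The return map $\Pi_K(r)$ and the return time $t_K(r)$ are smooth. Also $\Pi_K(0)=0$, and $\sup|\Pi_K'|<1$ if the transversal is short enough. This gives openness and locally uniform attraction.

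Every derivative in $(r,K)$ of the iterate $\Pi_K^N(r)$ decays exponentially in $N$. Indeed, a derivative $y_N$ of order $q\ge1$ satisfies $y_{N+1}=\Pi_K'(\Pi_K^N)y_N$ plus finitely many terms. Each such term contains either a derivative of $\Pi_K^N$ of lower order or a factor $(\partial_K^q\Pi_K)(\Pi_K^N)=O(|\Pi_K^N|)$. The claim follows by induction on $q$.

Consequently, if $I(r,K)$ is smooth and $I(0,K)=0$, then

$$
\chi_0(r,K)=-\sum_{N\ge0}I\big(\Pi_K^N(r),K\big)
$$

is smooth and satisfies $\chi_0(\Pi_K(r),K)-\chi_0(r,K)=I(r,K)$.

Suppose that the orbit of $v$ meets the transversal at $r$ after a time $s$. First take $I$ to be the integral of $\phi-\langle\phi\rangle$ up to the first return. Define $\chi_\phi(v,K)$ as $\chi_0(r,K)$ minus the integral of $\phi-\langle\phi\rangle$ along the orbit over $[0,s]$. Next take $I=\omega t_K-2\pi$, and define $\Theta(v,K)=\chi_0(r,K)-\omega s$ modulo $2\pi$.

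Neither definition depends on which crossing is used, and both are smooth by transversality. After $\langle\chi_\phi\rangle$ is subtracted from $\chi_\phi$, they satisfy (3.1). A continuous function that is constant along orbits is constant on each basin. This gives uniqueness, and so the local constructions agree. ∎
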